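\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rz}{\mathbb{R}^n_0}
\newcommand{\Mz}{\mathbb{R}^{n\times n}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lot}{\ell_{\mathrm{OT}}}

\title{\bf Convex losses for Markov chain estimation from aggregate data:\\ rigidity and a sharp efficiency threshold}
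\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of $N$ indistinguishable particles moves according to an unknown positive transition matrix, and only the counts before and after each of $T$ transitions are recorded. Inverse optimal transport estimates the matrix by minimizing a sum of $T$ convex approximations of the negative log-likelihood. We study all estimators of this form, with an arbitrary finite convex loss for each observed pair. First, for fixed $N$, a loss that is consistent for an open set of laws of the initial counts depends on the matrix only through the predicted mean. If at least three states are initially occupied, it is a Bregman divergence, while a consistent loss that is instead convex in the transport cost must discard every pair except those where all particles end in the same state. Second, for $N,T\to\infty$ and independent observations from finitely many initial distributions, a convex loss that is asymptotically efficient for all such designs exists if and only if $T=o(N)$. Inverse optimal transport is efficient in this entire range. Third, on a stationary time series with at least three states and large $N$, the Bregman losses of the first result miss the Cram\'er--Rao bound, in some direction, by a factor at least of the order of the relaxation time. No smoothness of the loss is assumed. The threshold does not apply to programs that share additional variables between observations.
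\end{abstract}

\section{Introduction}

Suppose that $N$ particles move independently between $n$ states, and that an observer can count them but cannot follow any one of them. From $T$ pairs of counts $(\mu_t,\nu_t)$, taken before and after a transition, the observer wants to recover the transition matrix $A$. Data of this kind arise for cell populations, migrating animals and voters. Their likelihood is a sum over all the ways in which the particles may have moved, and its logarithm is not concave in $A$.

The classical alternative is to regress $\nu_t$ on its mean $A^\top\mu_t$ \cite{miller,lee,klv}. The information in aggregate counts was analyzed in \cite{lawless}, a moment estimator for noisy counts was given in \cite{bernstein}, and pseudo-likelihoods for unpaired batches were studied in \cite{beier,bi}. A second line of work stays closer to the likelihood. It approximates the probability of the hidden table of transitions by Stirling's formula and optimizes over the table \cite{sheldon}. Mascherpa, Ringh, Taghvaei and Karlsson \cite{source} formulated this as an inverse optimal transport problem (cf.~\cite{stuart}) which is jointly convex in the tables and in $A$. They left the consistency and the convergence rate of their estimator open. In their experiments it is more accurate than least squares for small $T$, and less accurate for large $T$.

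Behind these questions lies a more general one: how much of the likelihood can a convex method retain? There is a great deal to retain. For a single initial configuration with distinct positive counts, the law of $\nu$ determines any $A$ with distinct rows, whereas its mean determines only $n-1$ of the $n(n-1)$ parameters. We answer the question for positive $A$ and for all estimators of the form
\begin{equation}\label{eq:M}
\widehat A\in\operatorname*{arg\,min}_{B}\ \sum_{t=1}^T \ell(B;\mu_t,\nu_t),\qquad \ell(\,\cdot\,;\mu,\nu)\ \text{finite and convex}.
\end{equation}
Each term may itself be the value of a convex program with its own auxiliary variables, such as a transport plan. The results are as follows.

\emph{Rigidity} (Proposition~\ref{prop:mean} and Theorem~\ref{thm:rigid}). For fixed $N$, consistency for an open set of laws of $\mu_t$ forces $\ell$ to depend on $B$ only through $B^\top\mu$. When $\mu$ occupies at least three states, $\ell$ is a Bregman divergence between the observed and predicted proportions. Thus a correction of inverse optimal transport that is convex and consistent in this sense has to be a regression on the mean. If convexity is required in the cost matrix, then for the same $\mu$ only exponentially rare observations can be used.

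\emph{A sharp threshold} (Theorem~\ref{thm:threshold}). Let $N,T\to\infty$, with independent observations from a finite list of initial distributions. The loss may now be biased and may depend on $N$ and $T$, but not on the list. If $T=o(N)$, inverse optimal transport attains the information bound of the exact likelihood. Otherwise no convex loss attains it for all lists and almost all $A$. The estimator of \cite{source} is therefore efficient in the largest range possible for \eqref{eq:M}.

\emph{Time series} (Theorem~\ref{thm:series}). For $n\ge3$ and $N\to\infty$, the consistent losses above, applied to a stationary population, exceed the Cram\'er--Rao variance of some linear functional of $A$ by a factor of at least $(1+s^2)/(1-s^2)$. Here $s$ is the maximal correlation between consecutive states of a particle.

The closest results on rigidity are the characterizations of losses that elicit a mean \cite{savage,gmt,banerjee}. They start from a loss that is a function of the mean and require it to work over a rich class of distributions. Here dependence on the mean is the conclusion, and the loss need only work within the Markov model. That convexity combined with a permutation symmetry forces flat directions is known for latent variable models \cite{guo}, and averaging subgradients at a minimizer is a standard tool for convex surrogates \cite{ffw}. We use both ideas. Our rigidity proof, however, needs no symmetry, and rests on the degeneracy of the model at matrices of rank one. The closest work on efficiency is \cite{feng}, which finds the best convex loss for linear regression with a given noise density. We know of no earlier limit on the efficiency of convex losses for aggregate data.

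Section~\ref{sec:back} describes the model. Section~\ref{sec:rigid} classifies the consistent convex losses, and Section~\ref{sec:eff} establishes the threshold. Section~\ref{sec:app} applies the results to independent and sequential observations and shows that the form \eqref{eq:M} is essential. Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

\subsection{Notation}
Let $n\ge2$. We write $\Delta$ for the positive probability vectors in $\R^n$ and $\cA$ for the positive row-stochastic matrices. The rows of $A$, written as columns, are $a_1,\dots,a_n$. The tangent spaces of $\Delta$ and $\cA$ are $\Rz=\{y:\one^\top y=0\}$ and $\Mz=\{D:D\one=0\}$. Gradients, subgradients and Lebesgue measure refer to these spaces, and $|\cdot|$ is the Euclidean or Frobenius norm. The nonnegative integer vectors with sum $N$ form the set $\cX_N$. State $i$ is \emph{occupied} in $\mu$ if $\mu_i>0$. The letter $C$ denotes constants that may change from line to line.

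For a convex function $f$ with a choice of subgradients $g$, let $R(x,y)=f(x)-f(y)-\ip{g(y)}{x-y}\ge0$. We will use
\begin{align}
R(x,y)&\le \ip{g(x)-g(y)}{x-y},\label{eq:two}\\
\ip{g(y)-g(x)}{h}&\le R(x,y)+R(x+h,x),\label{eq:three}
\end{align}
which are rearrangements of $R(y,x)\ge0$ and $R(x+h,y)\ge0$.

\subsection{The aggregate likelihood and its convex approximation}
Given the initial counts $\mu$, the law $P_{\mu,A}$ of the final counts $\nu$ has the generating polynomial
\begin{equation}\label{eq:gen}
\sum_{\nu}P_{\mu,A}(\nu)\,x^\nu=\prod_{i=1}^n (a_i^\top x)^{\mu_i}.
\end{equation}
For $A\in\cA$, every $\nu$ with the same total as $\mu$ has positive probability. The identifiability claim in the introduction follows from unique factorization in \eqref{eq:gen}. The mean of $\nu$ is $A^\top\mu$ and its covariance is
\[
\Sigma_\mu(A)=\sum_i\mu_i\big(\diag(a_i)-a_ia_i^\top\big).
\]
For every nonzero vector $\mu\ge0$ this is a positive definite operator on $\Rz$, and its inverse is taken there.

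The estimator of \cite{source} is \eqref{eq:M} with the loss
\begin{equation}\label{eq:ot}
\begin{aligned}
\lot(B;\mu,\nu)&=\min\Big\{\sum_{i,j}m_{ij}\log\frac{m_{ij}}{\mu_ib_{ij}}\ :\ M\ge0,\ M\one=\mu,\ M^\top\one=\nu\Big\}\\
&=\sup_{\rho\in\Rz}\Big\{\rho^\top\nu-\sum_i\mu_i\log\sum_j b_{ij}e^{\rho_j}\Big\}.
\end{aligned}
\end{equation}
The second expression comes from dualizing the constraint $M^\top\one=\nu$, and it shows that $\lot$ is convex in $B$. We minimize over $\cA$ throughout. The true matrix lies in $\cA$, so allowing the boundary would make no difference to a consistent estimator.

\section{Problem formulation and rigidity}\label{sec:rigid}

In this section $N$ is fixed. Convexity depends on the coordinates, so we allow any smooth coordinates for the rows. Let $\Theta$ be an open convex set of dimension $n-1$, let $\psi:\Theta\to\Delta$ be a $C^2$ diffeomorphism, and identify $\theta=(\theta_1,\dots,\theta_n)\in\Theta^n$ with the matrix whose rows are $\psi(\theta_i)$. A \emph{convex loss} is a family of finite convex functions $\ell(\,\cdot\,;\mu,\nu)$ on $\Theta^n$. The two main cases are \emph{matrix coordinates}, where $\Theta=\Delta$ and $\psi$ is the identity, and \emph{cost coordinates}, where $\Theta=\Rz$ and $\psi(c)_j\propto e^{-c_j}$. In the latter case $\theta$ is the transport cost $-\log A$ with its rows centered.

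\subsection{Consistency and properness}
Let $\cS\subseteq\cX_N$, and let the pairs be independent, with $\mu_t$ drawn from a law $w$ on $\cS$ and $\nu_t$ drawn from $P_{\mu_t,\theta}$. The loss is \emph{consistent for $w$} if, for almost every $\theta$, there are estimators that converge to $\theta$ in probability as $T\to\infty$ and that minimize the total loss with probability tending to one.

\begin{definition}
A loss is \emph{proper at $\mu$} if $\E_{\mu,\theta}\,\ell(\theta;\mu,\nu)\le\E_{\mu,\theta}\,\ell(\theta';\mu,\nu)$ for all $\theta,\theta'\in\Theta^n$.
\end{definition}

\begin{lemma}\label{lem:proper}
If the laws $w$ for which a convex loss is consistent span $\R^{\cS}$, in particular if they contain a nonempty open set of laws, then the loss is proper at every $\mu\in\cS$.
\end{lemma}
\begin{proof}
Choose a basis consisting of such laws. For almost every $\theta$, consistency holds for each law in the basis, and the finitely many functions $\ell(\,\cdot\,;\mu,\nu)$ are differentiable at $\theta$. By the law of large numbers and continuity, $\theta$ minimizes the expected loss, so $\sum_\mu w_\mu\E_{\mu,\theta}\nabla\ell(\theta;\mu,\nu)=0$ for each $w$ in the basis. Hence each expectation vanishes. Convexity gives the required inequality for almost every $\theta$, and continuity extends it to all $\theta$.
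\end{proof}

For the rest of the section fix $\mu\in\cX_N$, and write $p=\mu/N$, $P_\theta=P_{\mu,\theta}$ and $\ell_\nu=\ell(\,\cdot\,;\mu,\nu)$.

\subsection{Reduction to the average row}

\begin{proposition}\label{prop:mean}
If a convex loss is proper at $\mu$, then there are continuously differentiable convex functions $f_\nu$ on $\Theta$ such that
\[
\ell_\nu(\theta)=f_\nu\Big(\sum_i p_i\theta_i\Big)\qquad\text{for all }\theta\in\Theta^n,\ \nu\in\cX_N .
\]
\end{proposition}
\begin{proof}
By properness and the sum rule for subdifferentials, we can choose $g_\nu(\theta)\in\partial\ell_\nu(\theta)$ with
\begin{equation}\label{eq:unbiased}
\sum_\nu P_\theta(\nu)g_\nu(\theta)=0 .
\end{equation}
Let $R_\nu$ be the corresponding remainders. Using \eqref{eq:unbiased} and then properness at $\theta'$,
\[
\sum_\nu P_\theta(\nu)R_\nu(\theta',\theta)=\sum_\nu P_\theta(\nu)\big(\ell_\nu(\theta')-\ell_\nu(\theta)\big)\le\sum_\nu (P_\theta-P_{\theta'})(\nu)\big(\ell_\nu(\theta')-\ell_\nu(\theta)\big).
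\]
On compact sets the $\ell_\nu$ are Lipschitz and the probabilities are bounded below. There we obtain
\begin{equation}\label{eq:gap}
0\le R_\nu(\theta',\theta)\le C\,|P_{\theta'}-P_\theta|\,|\theta'-\theta|\le C\,|\theta'-\theta|^2 .
\end{equation}
So $\ell_\nu$ is differentiable with gradient $g_\nu$, and being convex it is continuously differentiable.

For $\eta\in\Theta$ put $[\eta]=(\eta,\dots,\eta)$. Fix a direction $D=(d_1,\dots,d_n)$ with $\sum_i\mu_id_i=0$. The derivative of \eqref{eq:gen} at $[\eta]$ in the direction $D$ is
\[
(\psi(\eta)^\top x)^{N-1}\sum_i\mu_i\,(\psi'(\eta)d_i)^\top x=0 .
\]
Hence $|P_{[\eta]+sD}-P_{[\eta]}|\le Cs^2$, and \eqref{eq:gap} improves to $R_\nu([\eta]+sD,[\eta])\le C|s|^3$. Let $\gamma_\nu(\eta)=\ip{g_\nu([\eta])}{D}$. For $\eta'$ near $\eta$ and small $s$, inequality \eqref{eq:three} gives
\[
s\,\big(\gamma_\nu(\eta')-\gamma_\nu(\eta)\big)\le C\big(|\eta'-\eta|^2+|s|^3\big).
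\]
With $s=\pm|\eta'-\eta|^{2/3}$ this becomes $|\gamma_\nu(\eta')-\gamma_\nu(\eta)|\le C|\eta'-\eta|^{4/3}$. The exponent exceeds one, so $\gamma_\nu$ has derivative zero and is constant on $\Theta$. Since $P_{[\eta]}$ is multinomial, \eqref{eq:unbiased} now says that the homogeneous polynomial $\sum_\nu\binom{N}{\nu}\gamma_\nu a^\nu$ vanishes for all $a\in\Delta$. Therefore $\gamma_\nu=0$ for every $\nu$.

Given any $\theta$, take $\eta=\sum_ip_i\theta_i$ and $D=\theta-[\eta]$. By monotonicity, $\ip{g_\nu(\theta)}{D}\ge\gamma_\nu=0$ for every $\nu$. By \eqref{eq:unbiased} these numbers have mean zero under a law of full support, so they all vanish. The convex function $\ell_\nu$ thus has zero slope at both ends of the segment from $[\eta]$ to $\theta$, and is constant on it. Put $f_\nu(\eta)=\ell_\nu([\eta])$.
\end{proof}

\subsection{Classification}
By Proposition~\ref{prop:mean} and \eqref{eq:unbiased}, each coordinate $h(\nu)$ of $\nabla f_\nu(\eta)$ satisfies
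\begin{equation}\label{eq:fibre}
\sum_\nu P_\theta(\nu)h(\nu)=0\qquad\text{for all }\theta\text{ with }\sum_ip_i\theta_i=\eta .
\end{equation}
The next two lemmas determine what this implies in the two coordinate systems.

\begin{lemma}\label{lem:linear}
Suppose that $\mu$ occupies at least three states. In matrix coordinates, every solution of \eqref{eq:fibre} has the form $h(\nu)=\ip{b}{\nu/N-\eta}$ with $b\in\Rz$.
\end{lemma}
\begin{proof}
For $c$ indexed by the occupied states, write $F(u)=\prod_i(1+c_iu)^{\mu_i}=\sum_k\sigma_k(c)u^k$. We first show that for $2\le k\le N$ the polynomial $\sigma_k$ does not vanish identically on the hyperplane $\sum_i\mu_ic_i=0$. Suppose that it does, and take a point $c$ of the hyperplane with distinct nonzero coordinates. The gradient of $\sigma_k$ at $c$ is proportional to $\mu$, so the coefficient of $u^k$ in $uF(u)/(1+c_iu)$ does not depend on $i$. Label three occupied states $1,2,3$ and let $Q=F/\prod_{i\le3}(1+c_iu)=\sum_j Q_ju^j$. For $\{i,j,l\}=\{1,2,3\}$,
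\[
\frac{uF}{1+c_iu}-\frac{uF}{1+c_ju}=(c_j-c_i)\,u^2(1+c_lu)\,Q .
\]
Hence $Q_{k-2}+c_lQ_{k-3}=0$ for $l=1,2,3$, where $Q_{-1}=0$, and so $Q_{k-2}=Q_{k-3}=0$. For $k=2$ this contradicts $Q(0)=1$. For $k\ge3$, since $\deg Q=N-3$, the derivative $Q^{(k-3)}$ is a nonzero polynomial with a multiple root at $0$. But $Q$ has only real roots, so by Rolle's theorem a multiple root of one of its derivatives is a root of $Q$. This again contradicts $Q(0)=1$.

Define a linear functional $\Phi$ on the forms of degree $N$ by $\Phi(x^\nu)=h(\nu)$. Apply \eqref{eq:fibre} with the occupied rows $a_i=\eta+sc_iy$, where $y\in\Rz$, $c$ lies in the hyperplane and $s$ is small. By \eqref{eq:gen},
\[
\sum_{k=0}^N s^k\sigma_k(c)\,\Phi\big((\eta^\top x)^{N-k}(y^\top x)^k\big)=0 .
\]
So $\Phi$ vanishes on $\mathcal V_k=\operatorname{span}\{(\eta^\top x)^{N-k}(y^\top x)^k:y\in\Rz\}$ for all $k\ne1$. Since $\R^n=\R\eta\oplus\Rz$, polarization shows that the space of forms of degree $N$ is $\bigoplus_k\mathcal V_k$. The solutions of \eqref{eq:fibre} therefore form a space of dimension at most $\dim\mathcal V_1=n-1$. The functions in the statement are solutions and form a space of that dimension.
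\end{proof}

Call $\nu$ \emph{unanimous} if $\nu=Ne_j$ for some $j$.

\begin{lemma}\label{lem:cost}
Suppose that $\mu$ occupies at least three states. In cost coordinates, every solution of \eqref{eq:fibre} vanishes at all $\nu$ that are not unanimous.
\end{lemma}
\begin{proof}
Delete the unoccupied rows, and call a nonnegative integer matrix with row sums $\mu$ a table. Write $\theta=[\eta]+D$, where $D\one=0$ and $D^\top\mu=0$. After multiplication by the normalizing constants of the rows, \eqref{eq:fibre} reads
\[
\sum_{M}\kappa_M\,h(M^\top\one)\,e^{-\ip{M}{D}}=0,
\]
where the sum is over tables and $\kappa_M>0$ does not depend on $D$. Two tables give the same function of $D$ exactly when they differ by $\mu y^\top$ with $y\in\Rz$. Call them equivalent in that case. Distinct exponentials are linearly independent, so $\kappa_Mh(M^\top\one)$ sums to zero over each equivalence class. By induction on $\max_j\nu_j$, it suffices to prove the following claim: for each $\nu$ that is not unanimous, there is a table with column sums $\nu$ such that every other table equivalent to it has a strictly smaller largest column sum.

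The concave function $\gamma(M)=\sum_j\min_i m_{ij}/\mu_i$ attains its minimum over the transportation polytope with margins $(\mu,\nu)$ at a vertex $M$. This vertex is a table and its support is a forest, so at most one column is entirely positive. If none is, then $M+\mu y^\top\ge0$ forces $y\ge0$ and hence $y=0$, and the claim holds.

Otherwise let column $j$ be positive, so that each other column has at most one positive entry. Let $i$ minimize $m_{ij}/\mu_i$. Suppose that $m_{i'l}>0$ for some $i'\ne i$ and $l\ne j$. Moving a small mass from the entries $(i,j),(i',l)$ to $(i,l),(i',j)$ would decrease $\gamma$, because column $l$ keeps a zero in a third row. Thus all the $k=N-\nu_j\ge1$ particles outside column $j$ come from row $i$, and $\gamma(M)=1-k/\mu_i>0$. If some row had $\mu_{i'}<\mu_i$, then taking $\min(k,\mu_{i'})$ of these particles from row $i'$ instead would also decrease $\gamma$. Hence $\mu_i\le N/3$.

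Any other equivalent table is $M+\mu y^\top$, with $y_l\ge0$ for $l\ne j$ and $-\gamma(M)\le y_j<0$. Its $j$th column sum is less than $\nu_j$. Each of its other column sums is at most $k+N\gamma(M)\le N-2k<\nu_j$. This proves the claim.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that $\mu\in\cX_N$ occupies at least three states, and let $p=\mu/N$.
\begin{enumerate}
\item[(i)] A loss that is convex in matrix coordinates is proper at $\mu$ if and only if
\begin{equation}\label{eq:bregman}
\ell(B;\mu,\nu)=c(\nu)-\phi(B^\top p)-\ip{\nabla\phi(B^\top p)}{\nu/N-B^\top p}
\end{equation}
for a function $c$ and a differentiable convex function $\phi$ on $\Delta$, both of which may depend on $\mu$.
\item[(ii)] If a loss is convex in cost coordinates and proper at $\mu$, then $\ell(\,\cdot\,;\mu,\nu)$ is constant for every $\nu$ that is not unanimous.
\end{enumerate}
\end{theorem}
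\begin{proof}
(i) Let the loss be proper. By Lemma~\ref{lem:linear}, $\nabla f_\nu(\eta)$ is affine in $\nu$, so $\nabla f_\nu=\sum_j(\nu_j/N)\nabla f_{Ne_j}$. With $u=(f_{Ne_j})_{j=1}^n$, integration gives $f_\nu(\eta)=c(\nu)+u(\eta)^\top\nu/N$. We finish as in \cite{savage}. Properness says that
\[
\phi(\eta):=-\eta^\top u(\eta)=\max_{\eta'\in\Delta}\big(-\eta^\top u(\eta')\big).
\]
So $\phi$ is convex and differentiable, with $\ip{\nabla\phi(\eta)}{y}=-u(\eta)^\top y$ for $y\in\Rz$, and \eqref{eq:bregman} follows. Conversely, the expectation of \eqref{eq:bregman} under $A$ is, up to a term free of $B$, the Bregman divergence of $\phi$ between $A^\top p$ and $B^\top p$. It is minimal at $B=A$.

(ii) By Lemma~\ref{lem:cost}, $\nabla f_\nu$ vanishes identically unless $\nu$ is unanimous.
\end{proof}

\begin{remark}
Least squares is \eqref{eq:bregman} with $\phi(\eta)=|\eta|^2$, and the multinomial pseudo-likelihood is \eqref{eq:bregman} with $\phi(\eta)=\sum_j\eta_j\log\eta_j$. The exception in (ii) does occur: the conditional negative log-likelihood given unanimity, $f_{Ne_j}(\eta)=N\eta_j+\log\sum_le^{-N\eta_l}$ with $f_\nu=0$ otherwise, is convex and proper. However, a unanimous outcome has probability at most $n(\max_{i,j}a_{ij})^N$. If every $\mu_t$ occupies at least three states, the total loss in (ii) is therefore constant with high probability unless $T$ is exponential in $N$.
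\end{remark}

\section{Efficiency and the threshold}\label{sec:eff}

Theorem~\ref{thm:rigid} leaves open whether a convex loss can do better at the price of a small bias. We now allow this. From here on we use matrix coordinates.

Fix $K\ge n+2$ and a sequence of integers $\tau=\tau_N\to\infty$. A \emph{design} is a list $p_1,\dots,p_K$ of probability vectors that span $\R^n$, with zeros and repetitions allowed. For each $k$ we observe a block of $\tau$ transitions from the counts $\lfloor Np_k\rfloor$, rounded entrywise. All $T=K\tau$ observations are independent. For each $N$ we are given a convex loss $\ell_N$, which may depend on $T$ but is the same for all designs. Limits are taken as $N\to\infty$.

\subsection{The information bound}
For one observation put $z=(\nu-A^\top\mu)/\sqrt N$, and for a block put $Z=\tau^{-1/2}\sum_tz_t$. If $\mu=\lfloor Np\rfloor$, both have bounded fourth moments and converge in law to $\mathcal N(0,\Sigma_p(A))$. Define
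\[
\zeta_p(y)=p\,\big(\Sigma_p(A)^{-1}y\big)^\top,\qquad S=\sum_{k=1}^K\zeta_{p_k}(Z_k),\qquad JD=\sum_{k=1}^K\zeta_{p_k}(D^\top p_k).
\]
The operator $J$ is positive definite on $\Mz$, and $S$ converges in law to $\mathcal N(0,J)$.

We use the classical local limit theorem for a sum of independent multinomial vectors. It states that $N^{(n-1)/2}P_{\lfloor Np\rfloor,A}(\nu)$ differs by $o(1)$ from a fixed multiple of the $\mathcal N(0,\Sigma_p(A))$ density at $z$, uniformly in $\nu$ and locally uniformly in $A\in\cA$. In particular, the laws of a single observation under two sequences of matrices that converge in $\cA$ are mutually contiguous whenever their means differ by $O(\sqrt N)$.

\begin{lemma}\label{lem:lan}
For $A\in\cA$ and $D\in\Mz$, the exact log-likelihood ratio of $A+D/\sqrt{N\tau}$ to $A$ equals $\ip{S}{D}-\frac12\ip{D}{JD}+o_P(1)$ under $A$.
\end{lemma}
\begin{proof}
Consider one observation from $\lfloor Np\rfloor$. Let $X_\alpha=d_{ij}/a_{ij}$ if particle $\alpha$ moves from $i$ to $j$. These variables are independent, centered and bounded. The likelihood ratio of $A+sD/\sqrt N$ to $A$ is
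\[
\E\Big[\prod_\alpha(1+sX_\alpha/\sqrt N)\ \Big|\ \nu\Big]=1+sU+\rho_s,\qquad U=\E\Big[N^{-1/2}\sum_\alpha X_\alpha\ \Big|\ \nu\Big].
\]
The terms of the expanded product are orthogonal, so $\E\rho_s=0$ and $\E\rho_s^2\le Cs^4$ for $|s|\le1$. For fixed $s$, the local limit theorem shows that the same ratio is $\exp(s\xi-s^2v/2)+o_P(1)$, where $\xi=\ip{\zeta_p(z)}{D}$ and $v=\lim\E\xi^2$. Letting $N\to\infty$ and then $s\to0$ gives $U-\xi\to0$ in probability, and also in $L^2$ since the fourth moments are bounded.

Now take $s=\tau^{-1/2}$. The ratio for observation $t$ is $1+y_t$, where $\sqrt\tau\,y_t-\xi_t$ is centered and tends to zero in $L^2$. Hence $\sum_ty_t=\ip SD+o_P(1)$, $\sum_ty_t^2=\ip{D}{JD}+o_P(1)$ and $\max_t|y_t|=o_P(1)$. Expanding the logarithm completes the proof.
\end{proof}

By Lemma~\ref{lem:lan} and the H\'ajek--Le Cam theory \cite[Ch.~8]{vdv}, $\mathcal N(0,J^{-1})$ is the best limit law of $\sqrt{N\tau}(\widehat A-A)$ among regular estimators, and a regular estimator attains it exactly when the following expansion holds.

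\begin{definition}
The losses $\ell_N$ are \emph{efficient} at $A$ for a design if, with probability tending to one, \eqref{eq:M} has a minimizer in $\cA$, and, uniformly over all minimizers,
\begin{equation}\label{eq:eff}
\sqrt{N\tau}\,(\widehat A-A)=J^{-1}S+o_P(1).
\end{equation}
Efficiency \emph{along} a sequence $A_N\to A$ is defined in the same way, with $A_N$ as the true matrix.
\end{definition}

\subsection{The gradient of an efficient loss}
Efficiency is a property of minimizers. The next three lemmas convert it into information on the loss. Let $\cQ=\{e_1,\dots,e_n,\one/n\}$. For each $q\in\cQ$, form the \emph{test design} that lists every element of $\cQ$ once and fills the remaining $K-n-1\ge1$ places with $q$. For $p\in\cQ$, fix subgradients $g_p(B,\nu)\in\partial\ell_N(B;\lfloor Np\rfloor,\nu)$.

We need three facts about sums of independent and identically distributed (i.i.d.) random vectors $Y_1,\dots,Y_\tau$, whose law may depend on $N$.
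\begin{enumerate}
\item[(F1)] $\Prob(|Y_1+\dots+Y_j|>10r)\le3\,\Prob(|Y_1+\dots+Y_\tau|>r)$ for $j\le\tau$ and $r>0$ \cite{ms}.
\item[(F2)] Any limit in law of $\sum_tY_t$ is infinitely divisible \cite[Ch.~15]{kallenberg}.
\item[(F3)] If $\tau^{-1/2}\sum_tY_t=o_P(1)$, then $Y_1=o_P(1)$. Indeed, the criterion for convergence to a degenerate law \cite[Ch.~5]{kallenberg} shows, for each coordinate $Y$ of $Y_1$, that $\Prob(|Y|>\sqrt\tau)$ and the mean and variance of $Y1_{\{|Y|\le\sqrt\tau\}}$ tend to zero.
\end{enumerate}

\begin{lemma}\label{lem:grad}
Suppose that the losses are efficient along $A_N\to A\in\cA$ for all test designs. After passing to a subsequence, there are numbers $c_N>0$ and a nonzero linear map $L$ on $\Mz$ such that, under $A_N$ and for each $p\in\cQ$,
\begin{align}
G_p:=-\tau^{-1/2}\sum_{t=1}^\tau g_p(A_N,\nu_t)&=c_N\{L\zeta_p(Z)+o_P(1)\},\label{eq:block}\\
-g_p(A_N,\nu)&=c_N\{L\zeta_p(z)+o_P(1)\}.\label{eq:single}
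\end{align}
Here $z$ and $Z$ are centered at $A_N$.
\end{lemma}
\begin{proof}
Fix a test design, and let $G$ be the sum of the vectors $G_p$ over its $K$ blocks. Then $-\sqrt\tau\,G$ is a subgradient of the total loss at $A_N$, so $\ip{G}{\widehat A-A_N}\ge0$. By \eqref{eq:eff},
\begin{equation}\label{eq:sign}
\ip{G}{J^{-1}S}\ge-o_P(1)\,|G| .
\end{equation}
If $G=0$, then $A_N$ is itself a minimizer, and by \eqref{eq:eff} this has probability tending to zero. Let $\delta=1/(100K)$, and let $c_N$ be the smallest number with $\Prob(|G_p|>c_N)\le\delta$ for all $p\in\cQ$. It follows that $c_N>0$ for large $N$, and that $\Prob(|G_p|\ge c_N)\ge\delta$ for some $p$.

\emph{Tightness.} Suppose that some $G_p/c_N$ is not tight. Along a subsequence, $\Prob(|G_p|>r_Nc_N)\ge\alpha>0$ with $r_N\to\infty$. Cut this block into $m\ge3$ pieces of nearly equal size. For one of the pieces, its contribution $W$ to $G$ satisfies $\Prob(|W|>r_Nc_N/m)\ge\alpha/m$. Let $S'$ be its contribution to $S$. The pair $(G-W,S-S')$ is independent of $(W,S')$.

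By (F1), $|G-W|\le10Kc_N$ with probability at least $1-3K\delta=0.97$. The vector $S-S'$ is asymptotically centered normal with covariance at least $J/2$. So there is $\varepsilon>0$, not depending on $m$, such that for large $N$
\[
\Prob\big(\ip{\omega}{J^{-1}(S-S')}\le-2\varepsilon\big)\ge1/4\qquad\text{for all unit vectors }\omega .
\]
Fourth moments give $\Prob(|J^{-1}S'|>\varepsilon)\le C/m^2$, and we fix $m$ so that this is at most $\alpha/(2m)$. Condition on the piece and take $\omega=W/|W|$. With probability at least $0.22\,\alpha/(2m)$ we then have both $G/|G|=\omega+o(1)$ and $\ip{\omega}{J^{-1}S}\le-\varepsilon$. As $S$ is tight, this contradicts \eqref{eq:sign}.

\emph{Identification of the limit.} Pass to a subsequence along which $(G_p/c_N,\zeta_p(Z))$ converges in law to $(\bar G_p,\bar S_p)$ for every $p\in\cQ$. This limit is infinitely divisible by (F2). Since $\bar S_p$ is Gaussian, the L\'evy measure is carried by the subspace where the second component is zero. Thus $\bar G_p$ is a linear function of $\bar S_p$ plus a vector independent of $\bar S_p$. Sum over the independent blocks of a test design, and regress the linear part on the Gaussian sum $\bar S$. This gives $\bar G=L\bar S+Y$ with $L$ linear and $Y$ independent of $\bar S$.

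By \eqref{eq:sign}, $\ip{Lx+y}{J^{-1}x}\ge0$ for all $x\in\Mz$ and all $y$ in the support of $Y$. Taking $x=-\varepsilon Jy$ with $\varepsilon\downarrow0$ shows that $y=0$. The independent vectors $\bar G_p-L\bar S_p$, one for each block, therefore sum to zero, and so each is a constant. This constant is $\beta_p=\E\bar G_p$, whichever test design is used. The design associated with $q$ gives
\[
\sum_{p\in\cQ}\beta_p+(K-n-1)\beta_q=0 .
\]
These equations force all $\beta_q$ to be equal, and then to be zero. This proves \eqref{eq:block}, with $L$ taken from any one test design. We have $L\ne0$ by the choice of $c_N$, and \eqref{eq:single} follows from (F3).
\end{proof}

Call $A\in\cA$ \emph{good} if, along the subsequence under consideration, the losses are efficient along $A+H/\sqrt N$ for all test designs and all rational $H\in\Mz$. The scale $c_N$ and the map $L$ could a priori vary with $H$. Convexity prevents this.

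\begin{lemma}\label{lem:local}
Let $A$ be good. After passing to a subsequence, there are numbers $c_N^A>0$ and a nonzero linear map $\Omega^A$ on $\Rz$ such that \eqref{eq:block} holds at $A$ with $c_N=c_N^A$ and $L(py^\top)=p(\Omega^Ay)^\top$. Moreover, under $A$, for all $p\in\cQ$ and rational $H$,
\begin{equation}\label{eq:local}
-g_p(A+H/\sqrt N,\nu)=c_N^A\Big\{p\,\big(\Omega^A\Sigma_p(A)^{-1}(z-H^\top p)\big)^\top+o_P(1)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:grad} and a diagonal argument give $c_{N,H}$ and $L_H\ne0$ for all rational $H$. By contiguity, under $A$,
\[
-g_p(A+H/\sqrt N,\nu)=c_{N,H}\{L_H\zeta_p(z-H^\top p)+o_P(1)\}.
\]
Take a finite set $\mathcal H$ of rational matrices that contains $0$ and spans $\Mz$. Let $(\Lambda_H)_{H\in\mathcal H}$ be any limit point of $(c_{N,H}L_H/\max_{H'\in\mathcal H}c_{N,H'})_{H\in\mathcal H}$. Not all $\Lambda_H$ are zero. Subgradients are cyclically monotone, and the limit law of $z$ has full support. Hence, for each cycle $H_1,\dots,H_r,H_{r+1}=H_1$ in $\mathcal H$,
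\[
\sum_{j=1}^r\ip{\Lambda_{H_j}\zeta_p(y-H_j^\top p)}{H_{j+1}-H_j}\ge0\qquad\text{for all }y\in\Rz .
\]
The left side is affine in $y$, so its linear part vanishes. The matrices $\zeta_p(y)$ span $\Mz$, and therefore $\sum_j\ip{\Lambda_{H_j}D}{H_{j+1}-H_j}=0$ for all $D\in\Mz$. Subtracting the identity for the cycle $(0,H')$ from that for $(0,H,H')$ yields
\[
\ip{(\Lambda_H-\Lambda_0)D}{H'-H}=0\qquad\text{for all }H'\in\mathcal H .
\]
The differences $H'-H$ span $\Mz$, so $\Lambda_H=\Lambda_0\neq0$. As the limit point and $\mathcal H$ were arbitrary, $c_{N,H}L_H/c_{N,0}\to L_0$ for every rational $H$. We may thus use $c_N^A=c_{N,0}$ and $L=L_0$ for all $H$.

Monotonicity between $A$ and $A+H/\sqrt N$ now gives $\ip{L\zeta_p(H^\top p)}{H}\ge0$ for rational $H$, and hence for all $H$. Replace $H$ by $H+sD$, where $D^\top p=0$, and let $s\to\pm\infty$. We find that $L(py^\top)$ is orthogonal to all such $D$, so $L(py^\top)=p(\Omega_py)^\top$ for a linear map $\Omega_p$. Since $\one/n$ is the average of the $e_i$, linearity of $L$ gives $\Omega_{e_i}=\Omega_{\one/n}$ for all $i$. This common map is $\Omega^A$.
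\end{proof}

Write $\Gamma_N(A)=c_N^A\Omega^A$, a map whose norm is of order $c_N^A$. The conclusions of Lemma~\ref{lem:local} can be arranged for finitely many good matrices along one subsequence. The following lemma compares matrices at a fixed distance from each other. It is the only step of the lower bound where the ratio $\tau/N$ enters.

\begin{lemma}\label{lem:segment}
Suppose that $\tau/N$ is bounded away from zero. Let $p\in\cQ$, let $A,A'$ be good matrices with $P_{\lfloor Np\rfloor,A}=P_{\lfloor Np\rfloor,A'}$ for all $N$, and let $B$ be a good matrix on the closed segment between them. Then
\[
\Gamma_N(B)\Sigma_p(B)^{-1}=\Gamma_N(A)\Sigma_p(A)^{-1}+o(c_N^A).
\]
\end{lemma}
\begin{proof}
Put $D=A'-A$ and $\bar c=\max(c_N^A,c_N^{A'},c_N^B)$. The two laws have the same mean, and $\lfloor Np\rfloor$ is a multiple of $p$, so $D^\top p=0$. The variables
\[
Y_t=\ip{g_p(A',\nu_t)-g_p(A,\nu_t)}{D}
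\]
are i.i.d.\ and nonnegative. Since the laws coincide, \eqref{eq:block} applies to the same data at both $A$ and $A'$. By Lemma~\ref{lem:local} its leading terms have the form $py^\top$, and these are orthogonal to $D$. Hence $\tau^{-1/2}\sum_tY_t=o_P(\bar c)$. There is no cancellation in this sum. If $Y_1$ exceeded $\varepsilon\bar c/\sqrt\tau$ with probability at least $\varepsilon$, the normalized sum would exceed $\varepsilon^2\bar c/2$ with probability tending to one. Therefore
\[
Y_1=o_P(\bar c/\sqrt\tau)=o_P(\bar c/\sqrt N).
\]

For a single observation, \eqref{eq:two} and monotonicity along the segment give $R(A,B)\le Y_1$. Apply \eqref{eq:three} with $h=H/\sqrt N$, and then \eqref{eq:two} and \eqref{eq:local}. For rational $H$ we get
\begin{align*}
\ip{g_p(B,\nu)-g_p(A,\nu)}{H}&\le\sqrt N\,Y_1+\ip{g_p(A+H/\sqrt N,\nu)-g_p(A,\nu)}{H}\\
&\le C\bar c\,|H|^2+o_P(\bar c),
\end{align*}
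where $C$ does not depend on $H$. Let $H$ run through small positive and negative rational multiples of a rational basis. It follows that $g_p(B,\nu)-g_p(A,\nu)=o_P(\bar c)$ under $A$.

The laws of $\nu$ under $A$ and $B$ have the same mean, so they are contiguous and have the same residual $z$. We can therefore insert \eqref{eq:local} with $H=0$ for both matrices. Since $z$ has a nondegenerate limit,
\[
\Gamma_N(B)\Sigma_p(B)^{-1}-\Gamma_N(A)\Sigma_p(A)^{-1}=o(\bar c).
\]
The same relation holds with $A'$ in place of $B$. The two together give $\bar c=O(c_N^A)$, and the lemma follows.
\end{proof}

\subsection{The threshold}

\begin{theorem}[Efficiency threshold]\label{thm:threshold}
Fix $n\ge2$ and $K\ge n+2$, and let $T=K\tau_N\to\infty$ as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $T/N\to0$, the inverse optimal transport loss \eqref{eq:ot} is efficient at every $A\in\cA$ for every design.
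\item[(ii)] If $T/N\not\to0$, then for every sequence of finite convex losses $\ell_N$ on $\cA$ there are a test design and a set of matrices $A$ of positive Lebesgue measure at which the losses are not efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\tilde p=\mu/N$ and $r=(\nu-B^\top\mu)/N$. By \eqref{eq:ot}, $\lot=N\,I(r,B,\tilde p)$, where $I(\,\cdot\,,B,\tilde p)$ is the Legendre transform on $\Rz$ of
\[
\rho\mapsto\sum_i\tilde p_i\Big(\log\sum_jb_{ij}e^{\rho_j}-b_i^\top\rho\Big).
\]
This convex function vanishes together with its gradient at $0$, where its Hessian is $\Sigma=\Sigma_{\tilde p}(B)$. By the implicit function theorem, $I$ is smooth near $(0,A,p_k)$ and equals $\frac12\ip{r}{\Sigma^{-1}r}$ up to a smooth remainder that vanishes to third order at $r=0$. Differentiating in $B$,
\begin{align*}
\nabla\lot&=-N\tilde p\,(\Sigma^{-1}r)^\top+O(N|r|^2),\\
\nabla^2\lot[D,D]&=N\ip{D^\top\tilde p}{\Sigma^{-1}D^\top\tilde p}+O(N|r||D|^2).
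\end{align*}
At $B=A$ we have $\sum_tN|r_t|^2=O_P(\tau)$. Also $\max_t|r_t|=o_P(1)$, by Hoeffding's inequality and $T=O(N)$. Hence the total loss $F$ satisfies, uniformly over bounded $D$,
\[
F\Big(A+\frac{D}{\sqrt{N\tau}}\Big)-F(A)=-\ip{S}{D}+\tfrac12\ip{D}{JD}+O_P\big(\sqrt{\tau/N}\big)+o_P(1).
\]
For each $\varepsilon>0$, with probability tending to one, the left side is larger everywhere on the sphere $|D-J^{-1}S|=\varepsilon$ than at its center. By convexity, minimizers then exist and all lie inside the sphere. This is \eqref{eq:eff}.

(ii) Pass to a subsequence along which $\tau/N$ is bounded away from zero, and suppose that the losses are efficient at almost every $A$ for all test designs. We first obtain good matrices by a standard translation argument (cf.~\cite[Ch.~8]{vdv}). For each test design, take the supremum over minimizers of the norm of the remainder in \eqref{eq:eff}, truncate it at $1$, and set it to $1$ if there is no minimizer. Let $\varepsilon_N(A)$ be the sum over the test designs of its expectation under $A$, and put $\varepsilon_N=0$ outside $\cA$. These functions are measurable, uniformly bounded, and tend to zero almost everywhere. Along a further subsequence their integrals are therefore summable. By translation invariance, $\sum_N\varepsilon_N(A+H/\sqrt N)<\infty$ for each $H$ and almost every $A$. So almost every matrix is good.

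For $A\in\cA$ and $i\ge2$, define three matrices by replacing rows $1$ and $i$ of $A$ as follows:
\[
A^{(i)}:\ (a_i,\ a_1),\qquad
\tilde B^{(i)}:\ \Big(a_1,\ \frac{a_1+3a_i}{4}\Big),\qquad
B^{(i)}:\ \Big(\frac{3a_1+a_i}{4},\ \frac{a_1+3a_i}{4}\Big).
\]
Each lies in $\cA$ and is the image of $A$ under an invertible affine map. We can therefore choose a nonsingular good $A$ for which all these matrices are good.

The matrices $A$ and $\tilde B^{(i)}$ share row $1$, so they give the same law and the same $\Sigma_p$ for $p=e_1$. Likewise $\tilde B^{(i)}$ and $B^{(i)}$ share row $i$. Two applications of Lemma~\ref{lem:segment}, each at an endpoint of the segment, give
\[
\Gamma_N(B^{(i)})=\Gamma_N(A)+o(c_N^A).
\]
Now let $p=\one/n$. By \eqref{eq:gen}, $A$ and $A^{(i)}$ give the same law, and $B^{(i)}$ lies between them. Lemma~\ref{lem:segment} and the last display imply
\[
\Omega^A\big(\Sigma_p(A)^{-1}-\Sigma_p(B^{(i)})^{-1}\big)=0 .
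\]
With $d=a_1-a_i\neq0$, a direct computation gives $\Sigma_p(B^{(i)})-\Sigma_p(A)=\frac{3}{8n}dd^\top$. Thus $\Omega^A\Sigma_p(A)^{-1}dd^\top\Sigma_p(B^{(i)})^{-1}=0$, that is,
\[
\Omega^A\Sigma_p(A)^{-1}(a_1-a_i)=0,\qquad i=2,\dots,n .
\]
Since $A$ is nonsingular, the vectors $a_1-a_i$ span $\Rz$. So $\Omega^A=0$, contradicting Lemma~\ref{lem:local}.
\end{proof}

\section{Applications}\label{sec:app}

We consider the two observation schemes of \cite{source}, and then discuss the scope of the results.

\subsection{Independent observations}
For the designs of Section~\ref{sec:eff} and $T=o(N)$, Theorem~\ref{thm:threshold} shows that inverse optimal transport converges at the rate $(NT)^{-1/2}$ with the optimal covariance. For fixed $N$, the error in general does not tend to zero.

\begin{corollary}\label{cor:ot}
Fix $N\ge2$, and suppose that some $\mu\in\cS\subseteq\cX_N$ occupies at least two states. Let $\ell$ be a loss, convex in the matrix, that equals the exact negative log-likelihood at $(\mu,Ne_j)$ for some $j$. Then the laws $w$ on $\cS$ for which $\ell$ is consistent lie in a proper linear subspace of $\R^\cS$, and so form a null set of laws. This applies to $\lot$.
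\end{corollary}
\begin{proof}
We have $\ell(B;\mu,Ne_j)=-\sum_i\mu_i\log b_{ij}$, which is not a function of $B^\top\mu$. By Proposition~\ref{prop:mean} the loss is not proper at $\mu$, and Lemma~\ref{lem:proper} applies. For $\lot$, the only feasible plan is $M=\mu e_j^\top$, and it gives this value.
\end{proof}

Thus being exact on a pair where all transitions can be read off from the counts already makes a convex loss inconsistent for almost every $w$. Theorem~\ref{thm:threshold}(i) and Corollary~\ref{cor:ot} agree with the crossing of the error curves of inverse optimal transport and least squares reported in \cite{source}, although they do not cover the particular law of $\mu_t$ simulated there.

\subsection{Sequential observations}
Let $N$ independent particles be started from the stationary law $\pi$ of $A\in\cA$, and let $\nu_t=\mu_{t+1}$. Put $\Pi=\diag(\pi)$, and let $s<1$ be the second singular value of $\Pi^{1/2}A\Pi^{-1/2}$. Write $U_D=\partial_D\log P_{\mu,A}(\nu)$ for the score. The Fisher information $\cI_N$ of one transition is defined by $\ip{D}{\cI_ND}=\E U_D^2$.

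Let $\ell$ be convex and proper at every $\mu\in\cX_N$. By Lemma~\ref{lem:proper}, this holds if the same loss is consistent for independent observations under an open set of laws on $\cX_N$. Let $g=\nabla\ell(A;\mu,\nu)$. By \eqref{eq:unbiased}, the gradient of the expected loss at $B$ is $\E\sum_\nu(P_{\mu,A}-P_{\mu,B})(\nu)\nabla\ell(B;\mu,\nu)$. Since $\nabla\ell$ is continuous, the expected loss has a Hessian $H_N$ at $A$, given by $H_ND=-\E[gU_D]$.

Suppose that $H_N$ is nonsingular. The gradients along the series are martingale differences, and the remainders obey \eqref{eq:gap}. The martingale central limit theorem, the ergodic theorem and the usual argument for convex minimizers \cite{hjort} then give, for fixed $N$ and $T\to\infty$,
\[
\sqrt T(\widehat A-A)\Rightarrow\mathcal N(0,V_N),\qquad V_N=\operatorname{Cov}(\iota),\quad\iota=-H_N^{-1}g .
\]
Moreover $\E[\iota U_D]=D$ for all $D$, so $\cI_N$ is nonsingular.

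\begin{theorem}[Efficiency at equilibrium]\label{thm:series}
Let $n\ge3$ and $A\in\cA$. For each $N$ take a convex loss that is proper at every $\mu\in\cX_N$ and has nonsingular $H_N$. Then
\[
\liminf_{N\to\infty}\ \max_{0\ne W\in\Mz}\frac{\ip{W}{V_NW}}{\ip{W}{\cI_N^{-1}W}}\ \ge\ \frac{1+s^2}{1-s^2}.
\]
\end{theorem}
\begin{proof}
If $\mu$ occupies at least three states, let
\[
\tilde U_D=\ip{D^\top\mu}{\Sigma_\mu(A)^{-1}(\nu-A^\top\mu)} .
\]
Conditionally on $\mu$, this is the projection of $U_D$ on the linear functions of $\nu-A^\top\mu$. By Lemma~\ref{lem:linear}, $\iota$ is such a function. For the other $\mu$, let $\tilde U_D=U_D$. Then $\E[\iota\tilde U_D]=D$, and the Cauchy--Schwarz inequality gives $\ip WD^2\le\ip{W}{V_NW}\,\E\tilde U_D^2$. Taking $W=\cI_ND$ shows that the maximum in the statement is at least $\E U_D^2/\E\tilde U_D^2$.

Choose $u,v\in\R^n$, of mean zero and variance one under $\pi$, with $Av=su$ and $A^\top\Pi u=s\Pi v$. Put
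\[
D=u(\Pi v)^\top,\qquad x=\frac{u^\top\mu}{\sqrt N},\qquad y=\frac{v^\top(\nu-A^\top\mu)}{\sqrt N}.
\]
The pair $(x,y)$ converges, with all moments, to a pair of independent centered normal variables with variances $1$ and $1-s^2$. We have $D^\top\mu=\sqrt N\,x\,\Pi v$ and $\Sigma_\pi(A)v=(\Pi-A^\top\Pi A)v=(1-s^2)\Pi v$. The operators $\Sigma_{\mu/N}(A)^{-1}$ are uniformly bounded and converge in probability to $\Sigma_\pi(A)^{-1}$. Fewer than three states are occupied with exponentially small probability, and $|U_D|\le CN$. Hence
\[
\E\tilde U_D^2\to\ip{\Pi v}{\Sigma_\pi(A)^{-1}\Pi v}=\frac1{1-s^2}.
\]

Differentiating the conditional mean and variance of $v^\top\nu$ in the direction $D$ gives
\[
\E[xy\,U_D]=\E x^2=1,\qquad
\E[y^2U_D]=\sum_i\pi_i\Big(\sum_jd_{ij}v_j^2-2(Av)_i(Dv)_i\Big)=-2s .
\]
The variables $xy$ and $y^2-(1-s^2)$ are asymptotically orthogonal, with limiting second moments $1-s^2$ and $2(1-s^2)^2$. By Bessel's inequality,
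\[
\liminf_{N\to\infty}\E U_D^2\ge\frac{1}{1-s^2}+\frac{2s^2}{(1-s^2)^2}=\frac{1+s^2}{(1-s^2)^2}.
\]
Dividing the two limits completes the proof.
\end{proof}

The factor in Theorem~\ref{thm:series} is at least $0.8/(1-s)$, and $1/(1-s)$ is at least the relaxation time of the chain. The proof shows where the loss occurs. For a slow mode, most of the information lies in the variance of the residual $y$, which a regression on the mean does not use.

\subsection{Discussion on the class of estimators}
In \eqref{eq:M}, the matrix is the only variable shared between observations. The lower bound depends on this. Weighted least squares with estimated weights \cite{lee,klv} is not of that form, and it can be written as a single convex program in two copies of the matrix.

\begin{proposition}\label{prop:lift}
In the setting of Section~\ref{sec:eff}, the function
\[
(B,B')\mapsto\sum_{t=1}^T\Big(\ip{\nu_t-B^\top\mu_t}{\Sigma_{\mu_t}(B')^{-1}(\nu_t-B^\top\mu_t)}+\frac1N|\nu_t-B'^\top\mu_t|^2\Big)
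\]
is jointly convex on $\cA\times\cA$. For every design, every $A\in\cA$ and every $\tau_N\to\infty$, minimizers exist with probability tending to one, and their first component satisfies \eqref{eq:eff}.
\end{proposition}
\begin{proof}
The map $B'\mapsto\Sigma_\mu(B')$ is concave in the semidefinite order, while $\ip{r}{\Sigma^{-1}r}$ is jointly convex and decreasing in $\Sigma$. This gives convexity. The value at $(A,A)$ is $O_P(\tau)$. Since the design spans $\R^n$ and $\Sigma_{\mu_t}(B')\preceq NI$, the corresponding sublevel set lies within $O_P(N^{-1/2})$ of $(A,A)$. So minimizers exist with probability tending to one, and $B'\to A$ in probability. The normal equations for $B$ read $\sqrt{N\tau}(B-A)=J^{-1}S$, with $p_k$ replaced by $\tilde p_k=\lfloor Np_k\rfloor/N$ and $\Sigma_{p_k}(A)$ by $\Sigma_{\tilde p_k}(B')$. These replacements change the right side by $o_P(1)$.
\end{proof}

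\section{Conclusions}\label{sec:conc}

For positive transition matrices and sums of convex losses, there is a trade-off between consistency and use of the likelihood. A loss that is consistent at fixed $N$ for an open set of initial laws sees only the predicted mean. Inverse optimal transport sees more, and is efficient when $T=o(N)$. No convex loss of the matrix is efficient for all designs and almost all matrices beyond that range, although a convex program with a second copy of the matrix is.

The proofs use matrices with equal or exchanged rows, which a prescribed sparsity pattern may exclude. It remains open which patterns admit an efficient convex loss for all $T$, and how few shared variables beyond the matrix suffice to remove the threshold.

\end{document}
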